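# When Is EKF-ADMM Stable? An Exact Condition on the Process Noise, the Penalty and the Number of Inner Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** EKF-ADMM learns a model online under non-smooth regularization by running $n_a$ warm-started ADMM iterations, with penalty $\rho$, inside each correction step of a Kalman filter with process noise covariance $Q$. We determine the tunings for which it is stable on all noise-free linear time-varying problems with convex regularization. For models with at least two parameters, this happens if and only if $Q=qI$ and either $n_a=1$ or $\rho q\ge 1/2$. Every other $Q$ allows exponential divergence under persistent excitation. If $n_a\ge2$ and $\rho q<1/2$, a single bound satisfied by the true parameters can drive the estimate to infinity. For the stable tunings, we prove a sublinear regret bound for any $n_a$, without freezing the covariance. Two simple modifications remove both instabilities.

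## 1 Introduction

An estimator used for online model adaptation must run indefinitely on regressors that the designer does not choose. A minimal requirement is that its estimate stay bounded when the data are exact and agree with the prior information.

Frascati and Bemporad [1] combined the extended Kalman filter (EKF) with the alternating direction method of multipliers (ADMM) to handle sparsity penalties and parameter constraints. Their algorithm passes the ADMM variables to the filter as fake measurements, which also enter the covariance update. The last inner iterate becomes the next prior mean, and the dual vector is carried over. Their regret bound concerns a variant with one inner iteration and an eventually frozen covariance. This leaves a natural question: for which tunings is the actual algorithm stable?

Existing results do not answer it. The online ADMM bounds of [2,3] use one iteration per sample and a constant or monotone metric. The stability conditions of Lai and Bernstein [4] for recursive least squares are sufficient conditions that require a positive semidefinite forgetting matrix, and they do not cover proximal steps. Splitting methods with a limited number of iterations per sample have been analyzed through contraction estimates in predictive control [5] and distributed estimation [6], again with sufficient conditions. Here the error need not contract at all, because we do not assume excitation.

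The main contribution of this paper is a necessary and sufficient condition, to our knowledge the first for this algorithm. The condition shows that more inner iterations can be harmful: with $Q=qI$ and $\rho q<1/2$, one iteration is stable and every larger finite number is unstable. Sufficiency follows from a dissipation inequality for the last of $n_a$ warm-started ADMM iterates, which also gives a regret bound for arbitrary data.

Section 2 recalls the algorithm and Section 3 states the stability condition. Section 4 treats regret, Section 5 constructs the unstable trajectories, and Section 6 concludes.

### 1.1 Notation

We write $\|v\|_P^2=v^TPv$, and $\|\cdot\|$ for the Euclidean and spectral norms. The regularizer $g:\mathbb R^{n_x}\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, with conjugate $g^*$. We abbreviate $n=n_a$ and $S_t(B)=\sum_{j=1}^tB^{-j}$. A sequence $H_k\succeq0$ is *persistently exciting* (PE) if $\sum_{j=k}^{k+L-1}H_j\succeq cI$ for some $L,c>0$ and all $k$.

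## 2 EKF-ADMM for online model learning

For a linear time-varying model, let
$$f_k(x)=\tfrac12\|y_k-C_kx\|^2_{R_k^{-1}},\qquad H_k=C_k^TR_k^{-1}C_k .$$
Fix $Q\succ0$, $\rho>0$ and $n\ge1$. With $x_k=\hat x_{k|k-1}$ and $A_k=P_{k|k-1}^{-1}$, Algorithm 1 of [1] reads as follows.

**Algorithm 1 (EKF-ADMM).** Start from $x_0$, $A_0\succ0$, $\nu_0=x_0$, $w_0=0$. At sample $k$, set $(\nu^0,w^0)=(\nu_k,w_k)$ and compute, for $t=1,\dots,n$,
$$\begin{aligned}
x^t&=\arg\min_x\ f_k(x)+\tfrac12\|x-x_k\|_{A_k}^2+\tfrac\rho2\|x-\nu^{t-1}+w^{t-1}\|^2,\\
\nu^t&=\operatorname{prox}_{g/\rho}(x^t+w^{t-1}),\\
w^t&=w^{t-1}+x^t-\nu^t .
\end{aligned}$$
Then set $(x_{k+1},\nu_{k+1},w_{k+1})=(x^n,\nu^n,w^n)$ and
$$B_k=A_k+H_k+\rho I,\qquad A_{k+1}=\chi(B_k):=(B_k^{-1}+Q)^{-1}.$$

When $Q=qI$, define $a>0$, $\gamma$ and $\pi_1,\dots,\pi_n$ by
$$\rho q\,a(1+a)=1,\qquad \gamma=\frac1{1+a},\qquad \pi_t=\frac{(1+a)^{t-1}}{\sum_{j=0}^{n-1}(1+a)^j}. \tag{1}$$
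In the absence of data, $A_k\to\rho aI$, and $\gamma$ is the limiting Kalman gain of the fake measurements. The conditions $\rho q\ge\frac12$, $a\le1$ and $\gamma\ge\frac12$ are equivalent.

Dividing $f_k,g,A_k$ by $\rho$ and multiplying $Q$ by $\rho$ normalizes the penalty without changing $x,\nu,w$. **We take $\rho=1$ in the rest of this section and in all proofs.**

We need two facts about the covariance. First,
$$\chi(B)-\chi(B')=(I+BQ)^{-1}(B-B')(I+QB')^{-1}. \tag{2}$$
Hence, on matrices $B\succeq I$, the map $\chi$ contracts the norm $\|Q^{1/2}(\cdot)Q^{1/2}\|$ by the factor $\vartheta=(1+\lambda_{\min}(Q))^{-2}$. For constant $H_k=H$, the recursion therefore has a unique steady state $\bar A(H)$, which is Lipschitz in $H$. Also, $A_k\preceq Q^{-1}$ for $k\ge1$.

Second, for $Q=qI$ the scalar function $\chi(s)=s/(1+qs)$ is increasing and concave, with $\chi(1+a)=a$ and $\chi'(1+a)=(1-\gamma)^2$. Applying it to the eigenvalues of $B_k$ gives
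$$A_k\succeq aI\ \Longrightarrow\ 0\preceq A_{k+1}-aI\preceq(1-\gamma)^2(A_k+H_k-aI). \tag{3}$$

## 3 Stability under non-smooth regularization

We call a problem *consistent* if $H_k$ is bounded and $y_k=C_kx^\star$ for a minimizer $x^\star$ of $g$. When $g$ is an indicator function, this says that the data are exact and the true parameters are feasible. A tuning $(Q,\rho,n_a)$ is *universally stable* if $x_k$ is bounded on every consistent problem, for all $x_0$ and $A_0\succ0$.

**Theorem 3.1.** *Let $n_x\ge2$. A tuning is universally stable if and only if*
$$Q=qI\qquad\text{and}\qquad\big(\,n_a=1\ \text{ or }\ \rho q\ge\tfrac12\,\big). \tag{4}$$
*More precisely:*

1. *If (4) holds, then on every consistent problem $x_k,\nu_k,w_k$ are bounded and $\sum_kf_k(x_k)<\infty$. Under PE, $x_k\to x^\star$.*
2. *If $Q$ is not a multiple of $I$, then for all $\rho$ and $n_a$ there is a consistent problem with $g=0$ and periodic PE regressors on which $\|x_k\|$ grows exponentially for some $x_0$.*
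3. *If $Q=qI$, $n_a\ge2$ and $\rho q<\frac12$, there is a consistent problem on which $\|x_k\|$ grows like $\sqrt k$ for some $x_0$. Its regularizer is the indicator of a bound on one parameter, strictly satisfied by $x^\star$.*

*In parts 2 and 3 the output is scalar, and $A_0$ may be any positive multiple of $I$.*

**Proof.** See Appendix B for part 1, and Sections 5.1 and 5.2 for parts 2 and 3. □

The ordinary Kalman filter is exponentially stable under bounded PE regressors for every $Q\succ0$ [7]. The divergence in part 2 is therefore caused by the fake measurements.

**Corollary 3.2.** *In the setting of part 3, let $g$ be the indicator of any cube with edges parallel to the axes. There is a consistent PE problem, with $x^\star$ in the interior of the cube, on which $\inf_k\|x_k-x^\star\|>0$ for some $x_0$.*

**Proof.** See Section 5.3. □

### 3.1 Stabilizing modifications

The restriction on $n_a$ and $\rho q$ disappears if the filter receives the average of the inner iterates.

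**Proposition 3.3.** *In Algorithm 1, replace $x_{k+1}=x^n$ by $x_{k+1}=\frac1n\sum_tx^t$. If $Q=qI$, the conclusions of Theorem 3.1(1) hold for all $\rho$, $q$ and $n_a$.*

**Proof.** See Appendix B. □

For general $Q$, replace the penalty matrix $\rho I$ by $\rho Q^{-1}$ in the $x$-update, in the proximal step and in $B_k$. In the variables $Q^{-1/2}x$, this is Algorithm 1 with $Q=I$. The two modifications together thus make every tuning universally stable. Averaging costs $O(n_an_x)$ operations, and the proximal step remains componentwise when $Q$ is diagonal and $g$ is separable.

## 4 Regret analysis

We now allow arbitrary data and any comparator $u\in\operatorname{dom}g$. Define
$$\begin{aligned}
D_k(u)&=g(u)-g(\nu_k)-\rho w_k^T(u-\nu_k),\\
V_k(u)&=\tfrac12\|x_k-u\|^2_{A_k}+\pi_1\Big(\tfrac\rho2\|\nu_k-u\|^2+D_k(u)\Big)+\tfrac{\rho}{2n}\|w_k\|^2+\tfrac{3\rho\gamma}8\|x_k-\nu_k\|^2 .
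\end{aligned}$$
If $\rho w_k\in\partial g(\nu_k)$, which is automatic for $k\ge1$, every term of $V_k(u)$ is nonnegative.

**Theorem 4.1.** *Assume (4), $A_k\succeq\rho aI$ and $\rho w_k\in\partial g(\nu_k)$. Then $A_{k+1}\succeq\rho aI$, and the inner iterates of sample $k$ satisfy*
$$\begin{aligned}
&\frac1n\sum_{t=1}^n\Big(f_k(x^t)+g(\nu^t)+\frac{\rho a}8\|x^t-x_k\|^2\Big)+\frac{\rho\gamma}8\sum_{t=1}^n\pi_t\|x^t-\nu^{t-1}\|^2\\
&\qquad\le f_k(u)+g(u)+V_k(u)-V_{k+1}(u).
\end{aligned} \tag{5}$$

**Proof.** See Appendix A. □

Denote the inner iterates of sample $k$ by $x_k^t,\nu_k^t$, let $\bar\nu_k=\frac1n\sum_t\nu_k^t$, and set
$$\begin{aligned}
R_f(N)&=\sum_{k=0}^{N-1}\big(f_k(x_k)+g(\bar\nu_k)-f_k(u)-g(u)\big),\\
R_c(N)&=\sum_{k=0}^{N-1}\sum_{t=1}^n\pi_t\|x_k^t-\nu_k^{t-1}\|^2 .
\end{aligned}$$

**Corollary 4.2.** *Assume (4), $x_0=0$, $g\ge g(0)=0$ and $A_0=\rho aI$. Then*
$$R_f(N)+\frac{\rho\gamma}8R_c(N)\le\frac{\rho(1+a)}2\|u\|^2+g(u)+\frac2{\rho a}\sum_{k=0}^{N-1}\|\nabla f_k(x_k)\|^2 .$$

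**Proof.** By convexity, $f_k(x_k)\le f_k(x^t)+\frac a8\|x^t-x_k\|^2+\frac2a\|\nabla f_k(x_k)\|^2$ and $g(\bar\nu_k)\le\frac1n\sum_t g(\nu^t)$. Insert these in (5) and sum over $k$. □

Take $\rho=\sqrt N$ with $\rho q$ fixed, and assume bounded gradients as in [1]. Then $R_f(N)\le O(\sqrt N)$. If also $f_k(u)+g(u)\le F$, then $R_f(N)\ge-FN$, so $R_c(N)=O(\sqrt N)$. The constants do not depend on $n_a$.

For $n_a=1$, $R_c$ is the constraint regret of [1], and $R_f$ bounds its objective regret against $u$ from above. The rate of [1] therefore holds for the unmodified algorithm, with no freezing and no assumption on the variation of the covariance.

## 5 Instability examples

Throughout this section $\rho=1$, $x^\star=0$, $y_k=0$ and $R_k=1$. We describe the constructions for $n_x=2$. In higher dimension, we work in an eigenbasis of $Q$ and start the other coordinates at zero. They stay at zero because all matrices remain block diagonal.

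### 5.1 Anisotropic process noise

The idea is to rotate the regressor slowly back and forth, with a different amplitude in each direction. The estimate returns almost to its initial direction, but with a larger norm.

Let $g=0$ and $Q=\operatorname{diag}(q_1,q_2)$ with $q_1<q_2$. Let $a_1>a_2$ be the corresponding roots in (1). Since $w^t=0$ and $\nu^t=x^t$,
$$x_{k+1}=\big(I-S_n(B_k)H_k\big)x_k. \tag{6}$$
Put $e=e(\theta)=(\cos\theta,\sin\theta)^T$ and $c=c(\theta)=(-\sin\theta,\cos\theta)^T$. For $h\ge0$, define
$$\bar B=\bar A(hcc^T)+hcc^T+I,\qquad \sigma_h(\theta)=\frac{e^TS_n(\bar B)c}{c^TS_n(\bar B)c}.$$

*The slope $\sigma_h$ depends on $h$.* At $h=0$ we have $S_n(\bar B)=\operatorname{diag}(\ell_1,\ell_2)$, where $\ell_i=S_n(1+a_i)$. Now $1/\ell_i=a_i+\pi_1(a_i)$, and $\pi_1$ is nonincreasing in $a$. Therefore
$$\lim_{\theta\to0}\frac{\sigma_0(\theta)}\theta=\ell_1\Big(\frac1{\ell_1}-\frac1{\ell_2}\Big)\le\ell_1(a_1-a_2). \tag{7}$$

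Next let $h\to\infty$ along any sequence on which the bounded matrices $\bar A$ converge, say to $A$. Put $\alpha=e^TAe$ and $\beta=1/(1+\alpha)$. Then $\bar B^{-1}\to\beta ee^T$ and
$$h\bar B^{-1}c=c-\bar B^{-1}(\bar A+I)c\ \to\ c-\beta(e^TAc)e .$$
It follows that $\sigma_h\to-(\beta+\dots+\beta^n)\,e^TAc$. The steady-state equation gives $A=(Q+\beta ee^T)^{-1}$. By the Sherman–Morrison formula, $\alpha(1+\alpha)=e^TQ^{-1}e$ and $Ae=\beta Q^{-1}e$. The limit is thus independent of the sequence, and equals
$$\sigma_\infty(\theta)=-\beta(\beta+\dots+\beta^n)\,e^TQ^{-1}c .$$
Since $1/q_1-1/q_2=(a_1-a_2)(1+a_1+a_2)$,
$$\lim_{\theta\to0}\frac{\sigma_\infty(\theta)}\theta=\ell_1(a_1-a_2)\frac{1+a_1+a_2}{1+a_1},$$
which is strictly larger than (7). By continuity, there are $0<h_-<h_+<\infty$ and a short interval $[\theta_-,\theta_+]$ on which $\sigma_{h_+}>\sigma_{h_-}$.

*The periodic sweep.* Take $C_k=\sqrt{h_k}\,c(\theta_k)^T$. Move $\theta_k$ from $\theta_-$ to $\theta_+$ in equal steps of size $\delta$ with $h_k=h_+$, return with $h_k=h_-$, and repeat. Write $\delta_k=\theta_{k+1}-\theta_k$. All constants below are independent of $\delta$ and $k$.

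Start at $x_0=e(\theta_-)$ and write $x_k=\zeta_k(e+r_kc)$, with $e,c$ evaluated at $\theta_k$. By (6),
$$x_{k+1}=\zeta_k\big[(1-\hat\sigma_k\lambda_kr_k)e+(1-\lambda_k)r_kc\big],$$
where $\lambda_k=h_kc^TS_n(B_k)c$, and $\hat\sigma_k$ is defined like $\sigma_h$ with $B_k$ in place of $\bar B$. The matrices $B_k$ are bounded and $S_n(B_k)\preceq(A_k+H_k)^{-1}$. Hence $\hat\sigma_k$ is bounded and $0<\underline\lambda\le\lambda_k\le1$.

As long as $|r_k|\le2\delta/\underline\lambda$, rotating the frame by $\delta_k$ gives
$$\begin{aligned}
r_{k+1}&=(1-\lambda_k)r_k-\delta_k+O(\delta^2),\\
\log(\zeta_{k+1}/\zeta_k)&=\hat\sigma_k(\delta_k+r_{k+1}-r_k)+O(\delta^2).
\end{aligned} \tag{8}$$
For small $\delta$, the first line preserves the bound on $r_k$, so (8) holds for all $k$.

By (2), $\hat\sigma_k=\sigma_{h_k}(\theta_k)+O(\delta+\vartheta^j)$, where $j$ is the time since the current half-period began. The total variation of $\hat\sigma_k$ over a period is therefore $O(1)$. Summation by parts gives $\sum\hat\sigma_k(r_{k+1}-r_k)=O(\delta)$ over a period. Each period thus increases $\log\zeta_k$ by
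$$\int_{\theta_-}^{\theta_+}(\sigma_{h_+}-\sigma_{h_-})\,d\theta+O(\delta),$$
which is bounded below by a positive constant for small $\delta$.

The regressors are periodic and PE. For $n_x>2$, insert one sample along each remaining eigenvector of $Q$ between periods. These samples leave $x_k$ unchanged and only restart the transient $\vartheta^j$. This proves Theorem 3.1(2). □

### 5.2 A single bound constraint

Let $Q=qI$, $n\ge2$ and $\gamma<\frac12$. Write $x=(\tau,v)^T$ and $e=(0,1)^T$, and let $g$ be the indicator of $\{v\le b\}$, with $b>1$ to be chosen. Given a scalar $m_k$, we use the regressor
$$C_k=\big(-(v_k+m_k)/\tau_k,\ \ 1\big).$$
The innovation is then $m_k$, and $\xi_k=x_k+m_ke$ satisfies $C_k\xi_k=0$.

Suppose that $\nu_k=x_k-\omega_ke$ and $w_k=\omega_ke$. Induction on $t$ shows that the argument $z^t=x^t+w^{t-1}$ of the projection is
$$z^t=x_k+m_kS_t(B_k)C_k^T+\omega_kB_k^{1-t}(I-2B_k^{-1})e, \tag{9}$$
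provided that $z^1,\dots,z^{t-1}$ are feasible. In that case $x^t=z^t$ for $t\ge2$.

The last term of (9) explains the threshold. In an unexcited direction its coefficient is $\gamma^{t-1}(1-2\gamma)>0$, so the inherited multiplier pushes the estimate along the outward normal of the constraint.

*Two alternating steps.* First consider (9) with the nominal values $C_k=e^T$ and $A_k=\bar A:=\bar A(ee^T)$. Then $B_k=\operatorname{diag}(1+a,1/\beta)$ with $\beta<\frac12$. Put $\eta_t=\beta+\dots+\beta^t$, and fix $\omega>0$ such that
$$(1+\omega)\eta_{n-1}<\eta_n,\qquad 2\omega<\eta_1/\eta_n .$$

- *Approach.* From $(v_k,\omega_k)=(b-1,0)$, take $m_k=(1+\omega)/\eta_n$. Then $e^Tz^t<b$ for $t<n$, and $(v_{k+1},\omega_{k+1})=(b+\omega,\omega)$.
- *Retreat.* From $(b+\omega,\omega)$, take the value $m_k<-1/\eta_n$ for which $e^Tz^n=b-1$. Then $e^Tz^t\le b+2\omega-\eta_1/\eta_n<b$ for all $t$, and $(v_{k+1},\omega_{k+1})=(b-1,0)$.

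These inequalities are strict, and the nominal value of $e^Tz^n$ has slope $\eta_n>0$ in $m_k$. By continuity and the intermediate value theorem, there are $\varepsilon\in(0,1)$ and $\bar m$, independent of $b$, with the following property. Whenever
$$\|A_k-\bar A\|\le\varepsilon,\qquad \tau_k\ge b/\varepsilon, \tag{10}$$
both steps can be performed with the actual $C_k$, with exactly the stated end values and $|m_k|\le\bar m$. The approach may moreover start from any $v_k$ within $\varepsilon$ of $b-1$.

By (2), $\|A_{k+1}-\bar A\|\le\vartheta\|A_k-\bar A\|+O(b/\tau_k)$. Thus (10) persists while $\tau_k\ge\underline\tau$, provided that $\underline\tau/b$ is large enough.

Start from $x_0=(2\underline\tau,b-1)^T$ with a warm-up phase in which $m_k=0$. This phase leaves the estimate unchanged. For $\Delta_k=A_k-aI$, identity (2) with $B'=(1+a)I$, together with $H_k\xi_k=0$, gives at every step
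$$\|\Delta_{k+1}\xi_k\|\le\vartheta\|\Delta_k\xi_k\|. \tag{11}$$
After finitely many warm-up samples, (10) holds and $\|\Delta_kx_k\|\le1$. From then on, we alternate approach and retreat.

*Growth.* In what follows, $O(1)$ is uniform in $k$, $b$ and $\underline\tau$. While (10) holds, (9) gives $x_{k+1}-x_k=O(1)$, and so $\xi_{k+1}-\xi_k=O(1)$. Then (11) yields $\Delta_k\xi_k=O(1)$. Since $B_k\xi_k=(1+a)\xi_k+\Delta_k\xi_k$, we obtain $B_k^{-j}\xi_k=\gamma^j\xi_k+O(1)$ for $j\le n$. Using $C_k\xi_k=0$ and $e^T\xi_k=b+O(1)$ in (9),
$$\begin{aligned}
\|x_{k+1}\|^2-\|x_k\|^2&=2\xi_k^T(x_{k+1}-x_k)+O(1)\\
&=2\omega_k\gamma^{n-1}(1-2\gamma)\,b+O(1).
\end{aligned} \tag{12}$$

Choose $b$ so large that each approach–retreat pair increases $\|x\|^2$ by at least one, and then choose $\underline\tau$ large. Each pair restores $v$ and moves $\tau$ by $O(1)$, so $\tau$ increases from pair to pair and never falls below $\underline\tau$. The construction therefore continues forever. The increase of $\|x\|^2$ per pair lies between two positive constants, which proves Theorem 3.1(3). □

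### 5.3 Box constraints and persistent excitation

Modify the previous construction as follows. Whenever a retreat ends with $\tau_k>4\underline\tau$, apply $K$ samples with $C_k=0$, one sample with $C_k=(c_0,0)$, and $K$ warm-up samples.

If $A_k$ were exactly $aI$, the middle sample would leave the second coordinate of every inner iterate unchanged. It would multiply $\tau$ by $1-c_0^2S_n(1+a+c_0^2)$, which equals $3/4$ for a suitable $c_0>0$. By (2), the first $K$ samples bring $A_k$ within $O(\vartheta^K)$ of $aI$. For a fixed large $K$, the construction thus restarts with $\tau\in[2\underline\tau,4\underline\tau]$, $|v-b+1|\le\varepsilon$ and $w=0$.

All inner iterates are now bounded, and $\tau_k\ge\underline\tau$ throughout. Restarts occur at bounded intervals, so the regressors are PE. For $n_x>2$, replace $n_x-2$ of the zero regressors in each restart by the remaining coordinate vectors.

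The trajectory is unchanged if the half-space is replaced by a large cube with one face on $v=b$. For indicator functions, Algorithm 1 is equivariant under translation and scaling of the parameters, with $y_k$ transformed accordingly. This proves Corollary 3.2. □

The tuning used for bound constraints in [1], namely $\rho=1$, $n_a=5$, $Q=10^{-4}I$, falls under this corollary. There is no conflict with the simulations reported there. Our regressors are worst-case, and the factor $\gamma^{n-1}$ in (12) is about $10^{-8}$ for that tuning.

## 6 Conclusions

For linear models and convex regularization, EKF-ADMM is universally stable exactly when the process noise is isotropic and either one inner iteration is used or the limiting gain of the fake measurements is at least one half. These tunings also give sublinear regret without freezing the covariance. Averaging the inner iterates and matching the penalty matrix to $Q^{-1}$ remove the restrictions. The counterexamples also rule out unconditional guarantees for the other tunings on any larger class of problems. The positive results do not cover nonlinear models or non-convex regularizers.

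## References

[1] L. Frascati and A. Bemporad. Online learning of nonlinear parametric models under non-smooth regularization using EKF and ADMM. arXiv:2503.01282, 2025.

[2] H. Wang and A. Banerjee. Online alternating direction method. *Proc. ICML*, 2012.

[3] Y. Zhang, Z. Xiao, J. Wu and L. Zhang. Online alternating direction method of multipliers for online composite optimization. arXiv:1904.02862.

[4] B. Lai and D. S. Bernstein. Generalized forgetting recursive least squares: stability and robustness guarantees. arXiv:2308.04259, 2023.

[5] J.-H. Hours and C. N. Jones. A parametric multi-convex splitting technique with application to real-time NMPC. arXiv:1407.5427, 2014.

[6] N. De Carli, N. Bastianello and D. V. Dimarogonas. ADMM-based distributed Kalman-like observer with applications to cooperative localization. arXiv:2604.21608, 2026.

[7] B. D. O. Anderson and J. B. Moore. Detectability and stabilizability of time-varying discrete-time linear systems. *SIAM J. Control Optim.*, 19, 1981.

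[8] B. He and X. Yuan. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numer. Math.*, 130, 2015.

[9] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *Proc. ICML*, 2013.

## Appendix A. Proof of Theorem 4.1

Step 1 contains the standard ADMM identity, as in [2], and the monotonicity of the residuals, due to [8]. Step 3 uses one iterate as the comparator for another, in the spirit of the last-iterate analysis of [9].

The claim on $A_{k+1}$ is (3). After translating and adding a constant to $g$, we may assume $u=0$ and $g(0)=0$. Put
$$\mathcal F(x)=f_k(x)+\tfrac12\|x-x_k\|_{A_k}^2,\qquad G=A_k+H_k\succeq aI,$$
$$p_t=\nu^t-\nu^{t-1},\qquad d_t=w^t-w^{t-1}=x^t-\nu^t,\qquad s_t=p_t+d_t=x^t-\nu^{t-1},$$
$$\Phi_t=\mathcal F(x^t)+g(\nu^t)+\tfrac12\big(\|w^t\|^2-\|w^{t-1}\|^2\big).$$
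For $t=0,\dots,n$ we have $w^t\in\partial g(\nu^t)$. Hence $p_t^Td_t\ge0$ for $t\geq 1$, and
$$\Gamma_t:=g^*(w^t)=(w^t)^T\nu^t-g(\nu^t)\ge0 .$$
Note that $\Gamma_0=D_k(u)$ and $\Gamma_n=D_{k+1}(u)$.

**Step 1: basic relations.** Optimality of $x^t$ gives $\nabla\mathcal F(x^t)=-(w^t+p_t)$. Expanding the quadratic $\mathcal F$ at $x^t$ and completing squares, we get for every $y$
$$\mathcal F(y)+(w^t)^Ty-\Gamma_t=\Phi_t+\tfrac12\big(\|\nu^t-y\|^2-\|\nu^{t-1}-y\|^2+\|s_t\|^2+\|x^t-y\|_G^2\big). \tag{13}$$
Monotonicity of $\nabla\mathcal F$ between $x^t$ and $x^{t+1}$ reads $(s_{t+1}-d_t)^T(s_{t+1}-p_t)\le0$. It implies $\|s_{t+1}\|^2\le s_{t+1}^Ts_t$, so $\|s_t\|$ is nonincreasing. Thus
$$E:=\sum_t\pi_t\|s_t\|^2\ge\|s_n\|^2\ge\|d_n\|^2. \tag{14}$$

**Step 2: geometric weights.** Let $\psi_t=\frac12\|\nu^t\|^2+\Gamma_t$. Since $\nu^t\in\partial g^*(w^t)$, we have $(\nu^{t-1})^Td_t\le\Gamma_t-\Gamma_{t-1}\le(\nu^t)^Td_t$. With $x^t=\nu^t+d_t$, this gives
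$$\tfrac12\|x^t\|^2=\psi_t-\Gamma_{t-1}+\epsilon_t,\qquad 0\le\epsilon_t\le\tfrac12\|s_t\|^2. \tag{15}$$
Identity (13) at $y=0$ becomes
$$\mathcal F(0)=\Phi_t+(1+a)\psi_t-\psi_{t-1}+(1-a)\Gamma_{t-1}+a\epsilon_t+\tfrac12\|s_t\|^2+\tfrac12\|x^t\|^2_{G-aI}.$$
Multiply by $\pi_t$ and sum. Because $\pi_{t+1}=(1+a)\pi_t$ and $(1+a)\pi_n=a+\pi_1$, the terms in $\psi$ add up to $a\psi_n+\pi_1(\psi_n-\psi_0)$. Substituting (15) for $a\psi_n$ and dropping nonnegative terms,
$$\mathcal F(0)\ge\sum_t\pi_t\Phi_t+\pi_1(\psi_n-\psi_0)+\tfrac12\|x^n\|^2_{aI+\pi_n(G-aI)}+\tfrac E2-a(1-\pi_n)\epsilon_n+\Theta,$$
where
$$\Theta=a\Gamma_{n-1}+(1-a)\sum_t\pi_t\Gamma_{t-1}.$$
Under (4) we have $\Theta\ge0$: this is immediate if $a\le1$, and $\Theta=\Gamma_0$ if $n=1$.

Moreover, $\pi_n\ge a\gamma=1-\gamma$. Hence (3) gives $aI+\pi_n(G-aI)\succeq A_{k+1}$, while (14) and (15) give $a(1-\pi_n)\epsilon_n\le(1-\gamma)E/2$. We conclude that
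$$\mathcal F(0)\ge\sum_t\pi_t\Phi_t+\pi_1(\psi_n-\psi_0)+\tfrac12\|x^n\|^2_{A_{k+1}}+\tfrac\gamma2E. \tag{16}$$

**Step 3: from geometric to uniform weights.** The dual terms in $\Phi_t$ telescope under uniform weights, but not under the weights $\pi_t$. We show that
$$\sum_t\pi_t\Phi_t\ge\frac1n\sum_t\Phi_t-\frac{3a}{8n}\sum_t\|x^t-x_k\|^2-\frac{3\gamma}8\|x_k-\nu^0\|^2. \tag{17}$$
This is trivial for $n=1$, so assume $n\ge2$ and $a\le1$.

Take $y=x^j$ in (13), with $j>t$. By the Fenchel–Young inequality, the left-hand side is at most
$$\mathcal F(x^j)+g(\nu^j)+(w^t)^Td_j=\Phi_j-\tfrac12\big(\|w^j-w^t\|^2-\|w^{j-1}-w^t\|^2\big).$$
Also, $\|s_t\|^2+a\|x^t-y\|^2\ge(1-\gamma)\|\nu^{t-1}-y\|^2$. Therefore
$$2(\Phi_j-\Phi_t)\ge\|w^j-w^t\|^2-\|w^{j-1}-w^t\|^2+\|\nu^t-x^j\|^2-\gamma\|\nu^{t-1}-x^j\|^2. \tag{18}$$

Define the tail means $\mu_t=\frac1{n-t}\sum_{j>t}\pi_j$ for $0\le t<n$, and let $\kappa_t=\mu_t-\mu_{t-1}$ for $1\le t<n$. Then $\mu_0=1/n$, $\mu_{n-1}=\pi_n$ and $(n-t)\kappa_t=\mu_{t-1}-\pi_t$. Comparing coefficients,
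$$\sum_{1\le t<j\le n}\kappa_t(\Phi_j-\Phi_t)=\sum_t\Big(\pi_t-\frac1n\Big)\Phi_t. \tag{19}$$

We need three properties of these weights.

- We have $\kappa_t=\pi_tc_{n-t}$, where $c_m=\frac1{m(m+1)}\sum_{i=1}^m((1+a)^i-1)$. The number $2c_m$ is the mean of the increasing sequence $((1+a)^i-1)/i$, $i\le m$, with weights proportional to $i$. So $c_m$ is positive and increasing, which gives $\kappa_t>0$ and $\gamma\kappa_{t+1}\le\kappa_t$.
- Since $\pi_i$ is increasing, $n(n-1)\kappa_1=1-n\pi_1=a\sum_i(n-i)\pi_i\le a(n-1)/2$. Thus $\kappa_1\le a/(2n)$.
- Since $a\le1$, we have $(n-1)\kappa_1=\frac1n-\pi_1\le\frac1n-\frac1{2^n-1}\le\frac14$.

Insert (18) in (19). For fixed $t$, the terms in $w$ telescope to a nonnegative quantity. For fixed $j$, the first property shows that the terms in $\nu$ sum to at least $-\gamma\kappa_1\|\nu^0-x^j\|^2$. Hence (19) is at least
$$-\frac{\gamma\kappa_1}2\sum_{j=2}^n\|\nu^0-x^j\|^2\ge-\frac{\gamma\kappa_1}2\sum_{j=2}^n\Big(\tfrac32\|x^j-x_k\|^2+3\|x_k-\nu^0\|^2\Big).$$
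The other two properties now give (17).

**Step 4: conclusion.** We have $\mathcal F(0)=f_k(0)+\frac12\|x_k\|^2_{A_k}$ and
$$\frac1n\sum_t\Phi_t\ge\frac1n\sum_t\Big(f_k(x^t)+g(\nu^t)+\frac a2\|x^t-x_k\|^2\Big)+\frac{\|w^n\|^2-\|w^0\|^2}{2n}.$$
By (14), $\frac\gamma2E\ge\frac\gamma8E+\frac{3\gamma}8\|x^n-\nu^n\|^2$. Substituting these relations and (17) into (16) gives (5). □

## Appendix B. Proofs of Theorem 3.1(1) and Proposition 3.3

Take $u=x^\star=0$ and $g\ge g(0)=0$. If $A_k\succeq aI$ and $k\ge1$, then (5) gives, for some $c>0$,
$$V_{k+1}+c\big(f_k(x_{k+1})+\|x_{k+1}-x_k\|^2\big)\le V_k. \tag{20}$$

For the averaged variant, set $y=0$ in (13), which does not require (4), and average uniformly over $t$. Jensen's inequality and $A_{k+1}\preceq G$, which follows from (3), give (20) with
$$V_k=\tfrac12\|x_k\|^2_{A_k}+\tfrac1{2n}\big(\|\nu_k\|^2+\|w_k\|^2\big).$$
The rest of the argument applies to both algorithms.

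To allow any $A_0\succ0$, let $\tilde A_k$ solve the same covariance recursion from $\tilde A_0=A_0+aI$. By (2) and (3), $\tilde A_k\succeq aI$ and $\|\tilde A_k-A_k\|\le a\vartheta^k$.

For $k\ge1$ the state is determined by $X_k=(x_k,z_k)$, where $z_k=\nu_k+w_k$. Indeed, $\nu=\operatorname{prox}_g(z)$ and $w=z-\nu$, and both are nonexpansive functions of $z$ that vanish at zero. Let $\tilde V_k(X)$ be $V_k$ with $\tilde A_k$ in place of $A_k$. Using $\nu\in\partial g^*(w)$ for the term $D_k=g^*(w)$, we have, uniformly in $k$,
$$\tilde V_k(X)\ge c'\|X\|^2,\qquad |\tilde V_k(X)-\tilde V_k(X')|\le C(\|X\|+\|X'\|)\|X-X'\| .$$

Run sample $k$ from $X_k$ once with $A_k$ and once with $\tilde A_k$. The update is $x^t=B_k^{-1}(A_kx_k+\nu^{t-1}-w^{t-1})$, with $\|B_k^{-1}\|\le1$. By induction on $t$, both sets of inner iterates are $O(\|X_k\|)$, and they differ by $O(\vartheta^k\|X_k\|)$. The second run satisfies (20). Since $H_k$ is bounded, the actual run therefore satisfies
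$$\tilde V_{k+1}(X_{k+1})+c\big(f_k(x_{k+1})+\|x_{k+1}-x_k\|^2\big)\le(1+C'\vartheta^k)\tilde V_k(X_k).$$

The product of the factors $1+C'\vartheta^k$ converges. Hence $X_k$ is bounded, and both $f_k(x_{k+1})$ and $\|x_{k+1}-x_k\|^2$ are summable. Boundedness of $H_k$ then gives $\sum_kf_k(x_k)<\infty$.

Finally, under PE with window $L$, $\|x_k\|^2$ is at most a constant times
$$\sum_{j=k}^{k+L-1}\big(f_j(x_j)+\|x_j-x_k\|^2\big),$$
which tends to zero. □
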